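\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ftr}{f^{\mathrm{trans}}}
\newcommand{\wmin}{w^{\min}}

\title{Balancing Roommate Compatibility and Transfers\\ in Dynamic Patient-to-room Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping compatible patients together on a hospital ward requires transfers, since every arrival or discharge can change the best choice of roommates.
We study the patient-to-room assignment problem (PRA) with single and double rooms, sex separation, and a metric compatibility score such as the age difference.
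The objective is the total score plus an arbitrary price for every admission and transfer.
We present a deterministic polynomial-time online algorithm whose cost is within a factor $O(\log\log D)$ of the offline optimum, where $D$ bounds the length of stay.
It needs neither future arrivals nor discharge dates, and the factor is independent of the size of the ward.
No comparison with the best roommates of each single period can give a factor below $\Omega(\log D)$, and without the triangle inequality no online algorithm can achieve one.
We further prove that no online algorithm has a constant ratio, even for the age difference and with randomization.
\end{abstract}

\section{Introduction}

A ward has to decide every day who shares a room with whom. Patients benefit from a suitable roommate, but moving them takes nursing time and disrupts their care. The patient-to-room assignment problem (PRA) models this decision.

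Brandt, B\"using and Engelhardt~\cite{BBE25} added roommate compatibility to PRA through a score that is summed over all rooms and time periods. For single and double rooms, they compute the best roommates of one period by a minimum-weight perfect matching. The sum $\wmin$ of these optima is attainable if transfers are free. Once transfers count, they use integer programs in a rolling horizon. This works well on real data but comes without a guarantee. How close can a ward that decides day by day come to the best assignment in hindsight, when both compatibility and transfers matter?

We study this question for all scores that satisfy the triangle inequality. Let $f^w$ be the total score, $\ftr$ the number of transfers, and $P$ the number of patients, and let no stay exceed $D$ periods. For any price $\lambda>0$, our online algorithm computes an assignment $z$ with
\[
f^w(z)+\lambda\bigl(\ftr(z)+P\bigr)\;\le\; O(\log\log D)\cdot\min_{z^*}\Bigl(f^w(z^*)+\lambda\bigl(\ftr(z^*)+P\bigr)\Bigr);
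\]
see Theorem~\ref{thm:main}. To our knowledge, no approximation guarantee for this objective was known even offline. The optimum can exceed the natural bound $\wmin+\lambda P$ by a factor $\Omega(\log D)$, so the result requires a new lower bound on the optimum. Some dependence on $D$ is unavoidable: Theorem~\ref{thm:lower} gives a lower bound of inverse-Ackermann type for all online algorithms.

The main difficulty is that a ward changes on many time scales at once. A poorly fitting pair should be separated soon, whereas a well fitting pair should be left alone for a long time. There are about $\log D$ scales, and treating them one after another repeats the same work on each. We instead arrange the scales in a binary tree and write the set of patients as a telescoping sum over its nodes. Each node is paid for by those pairs of an optimal solution that belong to its range of scales. Hence we pay once per layer of the tree, and there are $O(\log\log D)$ layers.

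Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:def} defines the problem. In Section~\ref{sec:complexity}, we show what algorithms cannot achieve. We derive the lower bound on the optimum in Section~\ref{sec:measure}. Then, we present the algorithm for full wards in Section~\ref{sec:full} and extend it to wards with free beds in Section~\ref{sec:free}. Section~\ref{sec:conclusion} concludes with open questions.

\section{Literature}\label{sec:lit}

Demeester et al.~\cite{Dem10} formalized PRA and solved it by tabu search. Ceschia and Schaerf~\cite{CS11} studied local search and a dynamic variant, and Sch\"afer et al.~\cite{Sch19} included the age difference of roommates in a weighted objective. Structural results are rare. Brandt, B\"using and Knust~\cite{BBK24} proved that one transfer per patient suffices in double rooms when compatibility is ignored. Single-room requests are treated in~\cite{BBE24}.

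The sum of matching costs and transition costs is the objective of multistage matching. Gupta, Talwar and Wieder~\cite{GTW14} showed that this problem is hard to approximate within $n^{1-\varepsilon}$ on $n$ vertices. For metric costs, Bampis et al.~\cite{BELP18} gave a $3$-approximation for two or three stages. In these models the vertices are fixed and the costs change. In PRA the scores are fixed and the patients change.

Closest to our setting is metric matching with recourse. Matuschke, Schmidt-Kraepelin and Verschae~\cite{MSV19} obtained constant guarantees for two stages. For arrivals only, Bhore, Filtser and T\'oth~\cite{BFT24} gave a randomized algorithm whose ratio and recourse are logarithmic in the aspect ratio in doubling metrics. They also showed that ratio and recourse cannot both be constant. On the line, de Berg, Schmidt-Kraepelin and \c{S}tef~\cite{BSS26} maintain a $2$-approximation with $O(\sqrt n)$ changes per update and prove that $o(\log n)$ changes lead to an unbounded ratio. These works compare each period with its own optimum and allow a fixed number of changes per update. We compare the total cost with that of the best solution over time. This gives no guarantee for a single period, but it allows us to get below the logarithmic bounds.

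Several of our tools have precedents. Rebuilding at multiples of powers of two goes back to Bentley and Saxe~\cite{BS80}. Mathieu et al.~\cite{MRYY21} analysed such rebuilding competitively for the merging of data structures. Preparing for updates with a cheapest partial matching is an idea from~\cite{MSV19}. The function $K_j$ in Section~\ref{sec:measure} is a discrete form of Peetre's $K$-functional~\cite{BL76}. The recursion behind Theorem~\ref{thm:lower} resembles Yao's lower bound for range queries~\cite{Yao82}.

\section{Problem Definition}\label{sec:def}

We use the model of~\cite{BBE25} without single-room requests. There are periods $1,\dots,T$ and $R$ rooms, each with one or two beds. Every patient in the set $\Pat$ needs a bed during an interval of at most $D$ periods. We write $P:=|\Pat|$ and denote by $\Pat(t)$ the patients present in period $t$. Two patients $p,q$ who share a room incur the score $w_{pq}\in\mathbb N_0\cup\{\infty\}$ in every period. Rooms with at most one patient incur no score. We set $w_{pq}=\infty$ for patients of different sex.

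\begin{definition}
The score is \emph{metric} if $w_{pr}\le w_{pq}+w_{qr}$ for all $p,q,r\in\Pat$, where $w_{pp}=0$.
\end{definition}

The absolute age difference and the $0/1$ score for age classes from~\cite{BBE25} are metric. So are sums and maxima of metric scores, which allows several attributes to be combined. A patient who must be isolated has infinite score with everyone else. Unless stated otherwise, all scores are metric.

An assignment $z$ gives each patient a room in each period of the stay. It is \emph{feasible} if it respects the capacities and its total score $f^w(z)$ is finite. We only consider instances with a feasible assignment. A \emph{transfer} is a change of room between consecutive periods, and $\ftr(z)$ counts the transfers. Dividing the objective by $\lambda$, we minimize
\[
F(z):=f^w(z)/\lambda+\ftr(z)+P,
\]
and we denote the minimum by $\OPT$. Thus every placement in a room costs one unit, including the first.

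An \emph{online} algorithm knows the rooms, $\lambda$, and $D$; the choice $D=T$ is always valid. It learns of a patient, and of the scores with all earlier patients, on arrival. It learns of a discharge when it occurs, and it must assign the rooms of each period immediately. Its \emph{ratio} is the supremum of $F(z)/\OPT$, with $F(z)$ taken in expectation for randomized algorithms. Logarithms are binary, and asymptotic bounds refer to $D,T\ge4$.

\subsection{From rooms to edges}

We regard pairs of patients as edges of \emph{length} $\ell(pq):=w_{pq}/\lambda$ and use only edges of finite length. The symmetric difference of sets is written as $+$. For a multiset $J$ of edges, $\ell(J)$ is its total length and $\partial J$ is its set of vertices of odd degree.

A \emph{plan} is a sequence $J=(J_1,\dots,J_T)$ of multisets of edges. With $J_t:=\emptyset$ for all other $t$, its cost is
\[
c(J):=\sum_t\ell(J_t)+\sum_t|J_t\setminus J_{t-1}|.
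\]
The second sum counts \emph{insertions}. A plan decomposes into \emph{runs} $(e,I)$, where a copy of $e$ is held during the interval $I$ at cost $1+|I|\,\ell(e)$. The edges of a plan may involve absent patients.

In period $t$, at least $k_t:=\max\{0,|\Pat(t)|-R\}$ rooms must be shared. A \emph{pairing plan} is a plan $M$ in which every $M_t$ is a matching in $\Pat(t)$ with at least $k_t$ edges. The next two lemmas allow us to work with plans instead of rooms.

\begin{lemma}\label{lem:rooms}
The roommates of a feasible assignment $z$ form a pairing plan $M$ with $c(M)\le F(z)$. Conversely, a pairing plan $M$ can be turned online into a feasible assignment $z$ with $F(z)\le 6(c(M)+P)$.
\end{lemma}
\begin{proof}
Every new pair of roommates contains a patient who has just arrived or has just been transferred. This proves the first claim.

For the converse, choose $M'_t\subseteq M_t$ with exactly $k_t$ edges, keeping as many edges of $M'_{t-1}$ as possible. Then $M'_t$ has at most $\max\{0,k_t-k_{t-1}\}+|M_{t-1}\setminus M_t|$ new edges. Hence the number $\nu$ of insertions in $M'$ exceeds that in $M$ by at most $P$.

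Pairs of $M'$ that persist keep their rooms, and new pairs receive other double rooms. Since the instance is feasible, there are at least $k_t$ double rooms. A patient who remains unpaired stays in place unless the room was given to a new pair. All remaining patients receive separate empty rooms, which exist because $|\Pat(t)|-k_t\le R$. A new pair causes at most three transfers and a dissolved pair at most two. Thus $\ftr(z)\le5\nu$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:shortcut}
A plan $J$ can be turned online into a plan $M$ such that $M_t$ is a perfect matching on $\partial J_t$ and $c(M)\le3c(J)$.
\end{lemma}
\begin{proof}
At every vertex, we link the incident edges in pairs and leave at most one unlinked. The links partition $J_t$ into closed and open trails, and every vertex of $\partial J_t$ is the end of exactly one open trail. Let $M_t$ match the two ends of each open trail. The triangle inequality gives $\ell(M_t)\le\ell(J_t)$.

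We insert and delete edges one at a time. After each operation, we link two unlinked edges at an endpoint of the affected edge whenever possible. An insertion creates at most one new trail and a deletion at most two. There are no more deletions than insertions.
\end{proof}

\section{Complexity}\label{sec:complexity}

In this section, we first explain why the objective counts admissions and why we assume a metric score. We then prove that a constant ratio is impossible online. Both online lower bounds hold even if the discharge date is known on arrival. In both, we give a random instance and bound the expected cost of every deterministic algorithm. The bounds then extend to randomized algorithms by averaging.

Without the term $P$, no finite approximation factor is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, as the next proposition shows. Winkler and Zhang~\cite{WZ03} proved a related result on packing intervals into optical fibres.

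\begin{proposition}\label{prop:np}
It is NP-hard to decide whether a ward with double rooms has a sex-separated assignment without transfers.
\end{proposition}
\begin{proof}
It is NP-complete to decide whether given arcs of a circle can be coloured with $R$ colours so that intersecting arcs differ~\cite{GJMP80}. We may assume that no point lies in more than $R$ arcs. After adding short arcs, some point lies in the interior of exactly $R$ arcs and in no others. Cut the circle there and lay it out on the periods $R+1,\dots,T-R$, preserving intersections. The $i$th arc through the cut splits into an initial piece, which we extend back to period $i$, and a final piece, which we extend to period $T+1-i$.

Every piece and every other arc becomes the stay of a woman. For $i\le R$, a further woman $g_i$ stays from period $i$ to period $T+1-i$. In each of these two periods, $2(R-i)$ men stay for that period only. There are $R$ double rooms.

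In period $i\le R$, the $2i$ women must fill $i$ rooms. By induction, an assignment without transfers places $g_i$ with the $i$th initial piece. By symmetry, it also places her with the $i$th final piece. The women $g_i$ occupy one bed in each room, so the other beds define a colouring. Conversely, every colouring yields such an assignment.
\end{proof}

\begin{proposition}\label{prop:nonmetric}
If the triangle inequality is dropped, every online algorithm has ratio $\Omega(\log D)$, even for scores in $\{0,1\}$.
\end{proposition}
\begin{proof}
Let $n=2^h$, $D=T=n(h+1)$, and $\lambda=1/T$. There are $nT+1$ double rooms and $n$ chains of $2T$ women each, who stay throughout. In every period $t$, two more women $x_t,y_t$ stay for that period only. Time is divided into $n$ rounds of $h+1$ periods. At the start of a round all chains are open, and in every further period a uniformly random half of the open chains is closed.

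Neighbours in a chain have score $0$. So does $x_t$ with the first woman of each open chain, and $y_t$ with the last one. All other scores are $1$. The ward is full. Hence period $t$ has score $0$ exactly if $x_t$ and $y_t$ are attached to the ends of one open chain and all other women are paired with neighbours.

Consider two consecutive periods of a round. If the algorithm has score $0$ in the first, its chain is closed in the second with probability $1/2$. It then incurs a positive score or forms $T$ new pairs in that chain. In all cases, the expected value of $f^w+\lambda\ftr$ in the two periods is at least $1/2$. In total it is at least $nh/4$.

Offline, we use in each round the chain that remains open. This needs at most $4T$ transfers per round. As $P=2nT+2T$, we get $\lambda\,\OPT\le8n$.
\end{proof}

We now construct the instances for the absolute age difference, where ages may be arbitrary integers. Fix $\kappa\ge1$, and define
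\[
h_0(y):=y+1,\qquad h_i(y):=h_{i-1}^{(2^y)}(y+1),\qquad H:=h_\kappa(0),\qquad N:=2^H,
\]
where the superscript denotes iteration. Time is divided into \emph{epochs} $1,\dots,H$. The \emph{segment} of class $i$ and height $y$ consists of the epochs in $(H-h_i(y),\,H-y]$. For $i\ge1$, it is the union of its last epoch and $2^y$ disjoint segments of class $i-1$, its \emph{children}. We consider the root segment of class $\kappa$ and height $0$ and its descendants.

The root has $N$ tokens, and every segment divides its tokens among its children as evenly as possible. The segments of each class thus have $N$ tokens in total. If a segment $(p,q]$ has $u$ tokens and its parent ends with epoch $q'$, then
\begin{equation}\label{eq:tokens}
q<q'\qquad\text{and}\qquad u\le N/2^{H-q'}=2^{q'}.
\end{equation}
Segments of class $0$ are single epochs. Let $u_j$ be the number of tokens of epoch $j$ if it is such a segment, and $u_j:=0$ otherwise.

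Let $B:=4HN$ and $\lambda:=B^H$. Every woman has a string $x\in\{0,1\}^H$ and the age $\sum_i x_iB^{H+1-i}$. The \emph{depth} of an edge is the length of the longest common prefix of its two strings. An edge of depth $j<H$ has length between $B^{-j}/2$ and $2B^{-j}$. A \emph{$j$-cluster} consists of all strings with a given prefix of length $j$. Epoch $j$ lasts $B^j$ periods, and the following women arrive in its first period:
\begin{enumerate}[i)]
\item $u_j$ women with independent, uniformly random strings;
\item for each $j$-cluster that now contains an odd number of women, one woman whose string is its prefix followed by zeros;
\item women with the all-zero string, until $2u_j+2^j$ women have arrived in this epoch.
\end{enumerate}
The number added in iii) is even, so every $j$-cluster contains an even number of women during epoch $j$. The women stay until the end, and there are fewer than $4N$ of them. The ward has just enough double rooms for all women. It is kept full by men of equal age, who are present from the start and leave as the women arrive. Hence $P\le8N$, and no discharge date is random.

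\begin{lemma}\label{lem:offline}
Every such instance satisfies $\OPT=O(N)$.
\end{lemma}
\begin{proof}
An even number of women arrives in each $(j-1)$-cluster in epoch $j$. These arrivals therefore have a perfect matching $A_j$ whose edges have depth at least $j-1$. In the end every string occurs an even number of times, so all women have a perfect matching $A$ of length $0$.

During epoch $j$, let $J_t$ be the multiset union of $A$ and $A_{j+1},\dots,A_H$. Then $\partial J_t$ is the set of women present. An edge of $A_j$ has length at most $2B^{1-j}$ and is held for at most $2B^{j-1}$ periods, so $c(J)=O(N)$. We pair men who leave together and apply Lemmas~\ref{lem:shortcut} and~\ref{lem:rooms}.
\end{proof}

\begin{lemma}\label{lem:online}
Every deterministic online algorithm has expected cost at least $\kappa N/32$.
\end{lemma}
\begin{proof}
The ward is full, so the algorithm always matches the women perfectly. Let $M_j$ be this matching in the first period of epoch $j$ in which all its edges have depth at least $j$. If there is no such period, the algorithm pays at least $B^j\cdot B^{1-j}/2=B/2$. In that case, let $M_j$ be some perfect matching with this property that depends only on the arrivals so far. With $M_0:=\emptyset$, put $\Gamma:=\sum_j|M_j+M_{j-1}|$. We have $\Gamma\le4HN=B$. Together with Lemma~\ref{lem:rooms}, this shows that the algorithm always pays at least $\Gamma/2$.

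Consider a segment $(p,q]$ with $u$ tokens whose parent ends with epoch $q'$. Assign to it the edges in $M_j+M_{j-1}$, for $p<j\le q$, whose depth lies in $[q,q')$. No change is assigned twice, because two segments either have disjoint epochs or are nested, and nested segments have disjoint ranges of depths.

There are $2^{q'-1}$ many $q'$-clusters whose prefix ends in $1$. For a set $Z$ of women, let $\varphi(Z)$ list the parity of $Z$ in each of them. The set $\partial(M_p+M_q)$ consists of the arrivals during $(p,q]$. As $q<q'$, only the $u$ random arrivals affect $\varphi$. Edges of depth at least $q'$ do not affect $\varphi$ either. The edges of $M_p+M_q$ of depth less than $q$ are exactly those of $M_p$, so they are known after epoch $p$.

Let $E$ be the set of the remaining edges of $M_p+M_q$, and condition on the first $p$ epochs. Then $\varphi(\partial E)$ is the parity vector of the $u$ random arrivals plus a fixed vector. A given cluster receives an odd number of these arrivals with probability
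\[
\tfrac12\bigl(1-(1-2^{1-q'})^u\bigr)\in\bigl[\,u2^{-q'}/4,\ 1/2\,\bigr],
\]
where we used~\eqref{eq:tokens}. Hence $\varphi(\partial E)$ has at least $u/8$ odd entries in expectation, and $\mathbb E|E|\ge u/16$. Every edge of $E$ accounts for a change assigned to the segment. Summing over the classes $0,\dots,\kappa-1$ gives $\mathbb E\,\Gamma\ge\kappa N/16$.
\end{proof}

The two lemmas yield a ratio of $\Omega(\kappa)$ with $D\le2B^H$, where $H$ grows with $\kappa$ like Ackermann's function.

\begin{theorem}\label{thm:lower}
No online algorithm for PRA has a constant ratio. This holds even for randomized algorithms, full wards with double rooms, the absolute age difference, and discharge dates that are known on arrival.
\end{theorem}

\section{Measuring the cost of changing roommates}\label{sec:measure}

In this section, we derive a lower bound on the cost of a plan that accounts for all time scales together. For $Z\subseteq\Pat$, let $\|Z\|$ be the minimum length of a perfect matching on $Z$, or $\infty$ if there is none. Shortcutting trails shows that $\|\partial J\|\le\ell(J)$. In particular, $\|Z+Z'\|\le\|Z\|+\|Z'\|$. For an integer $j\ge0$, define
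\[
K_j(Z):=\min_{U\subseteq\Pat}\bigl(|U|+2^j\|Z+U\|\bigr).
\]
This is the cost of matching $Z$ for $2^j$ periods if patients may be left out at one unit each.

Some minimizer is contained in $Z$. Indeed, if $p\in U\setminus Z$ is matched to $q$, replacing $U$ by $U+\{p,q\}$ increases neither term and shrinks $Z+U$. Such a minimizer can be found in polynomial time by a maximum-weight matching in $Z$ with weights $2-2^j\ell(e)$~\cite{KV}. We break ties in a fixed way and call it $U_j(Z)$. The definition directly gives, for $i\le j$,
\begin{equation}\label{eq:K}
\begin{gathered}
K_j(Z+Z')\le K_j(Z)+K_j(Z'),\qquad K_i(Z)\le K_j(Z)\le2^{j-i}K_i(Z),\\
K_j(Z)\le\min\{|Z|,\,2^j\|Z\|\}.
\end{gathered}
\end{equation}

Fix a plan $J$, write $V(t):=\partial J_t$, and define
\[
\mu(i,j):=4\sum_{\text{runs }(e,I)}\min\{2^i,|I|\}\cdot\min\{1,2^j\ell(e)\}.
\]
For $h\ge0$, there are $2\min\{h,|I|\}$ integers $t$ for which exactly one of $t$ and $t-h$ lies in $I$. Hence~\eqref{eq:K} implies
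\begin{equation}\label{eq:shift}
\sum_{t\in\mathbb Z}K_j\bigl(V(t)+V(t-h)\bigr)\le\mu(i,j)\qquad\text{for }0\le h\le2^i.
\end{equation}
A \emph{window} is an interval $[a,b]$ with integers $0\le a<b$. It stands for the time scales from $2^a$ to $2^b$. Its \emph{weight} is
\[
\Phi(a,b):=2^{-a}\bigl(\mu(a,b)+\mu(b,a)\bigr).
\]

\begin{lemma}\label{lem:windows}
Windows with pairwise disjoint interiors have total weight at most $56\,c(J)$.
\end{lemma}
\begin{proof}
For real $x,y$, let $\Psi(y,x):=\sum_{[a,b]}2^{\min\{b,x\}-\max\{a,y\}}$, summed over the given windows. We claim that
\[
\Psi(y,x)\le7\max\{1,2^{x-y}\}.
\]
As $\Psi(y,x)$ is nondecreasing in $x$, we may assume $y\le x$. The windows with $b\le y$ contribute $\sum2^{b-y}\le2$, and those with $a\ge x$ contribute $\sum2^{x-a}\le2$. There are at most $x-y+2$ other windows. Each contributes $2^\delta$, where $\delta$ is the length of its intersection with $[y,x]$. Since $2^\delta-1$ is superadditive, we obtain $\Psi(y,x)\le5+(x-y)+2^{x-y}\le7\cdot2^{x-y}$.

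Runs with $\ell(e)=0$ contribute no weight. For any other run, let $x=\log|I|$ and $y=-\log\ell(e)$. It contributes $4\cdot2^{x-y}\Psi(x,y)+4\Psi(y,x)$ to the total weight. By the claim, this is at most $56\max\{1,|I|\,\ell(e)\}$.
\end{proof}

This bound can be much stronger than $\wmin$. The following gap is in the spirit of the lower bounds in~\cite{BFT24,BSS26}.

\begin{proposition}\label{prop:gap}
There are instances with the absolute age difference and $\lambda\,\OPT=\Omega(\log D)\cdot(\wmin+\lambda P)$.
\end{proposition}
\begin{proof}
Let $D=T=n=2^L$ and $\lambda=8n$. There are $n/2$ double rooms, and $\Pat(t)$ consists of the women $t,\dots,t+n-1$. Their ages are independent and uniform in $\{1,\dots,8n\}$. Pairing by age gives $\wmin\le\lambda n$, and $P<2n$.

Let $h=2^a\le n/2$ and $h<t\le n$. The set $Z=\Pat(t)+\Pat(t-h)$ contains $2h$ women. With probability at least $1/2$, a given one differs in age by at least $n/h$ from all others. She then contributes at least $1/16$ to $K_a(Z)$ if we split the cost of each edge between its ends. Thus $\mathbb E\,K_a(Z)\ge h/16$.

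The ward is full, so an optimal assignment gives a plan with $V(t)=\Pat(t)$ and cost at most $\OPT$. By~\eqref{eq:shift}, we have $\mathbb E\,\Phi(a,a+1)\ge2^{-a}\,\mathbb E\,\mu(a,a)\ge n/32$ for every $a<L$. Lemma~\ref{lem:windows} now gives $\mathbb E\,\OPT=\Omega(nL)$.
\end{proof}

\section{Finding lasting roommates in a full ward}\label{sec:full}

In this section, sets $V(1),\dots,V(T)$ of patients who have already arrived are revealed online, and each has to be matched perfectly. For a full ward with double rooms, $V(t)=\Pat(t)$. We fix an arbitrary plan $J$ with $\partial J_t=V(t)$, which is used only in the analysis.

Let $L:=\lceil\log(T+1)\rceil$, and put $V(t):=\emptyset$ outside $1,\dots,T$. Unless stated otherwise, $t$ ranges over $0,\dots,2^L-1$. Let $G_i$ be the set of multiples of $2^i$ in this range. They divide time into \emph{$i$-intervals} of length $2^i$. For a sequence $S$ of sets, we write $\Delta S(t):=S(t)+S(t-1)$ with $S(-1):=\emptyset$.

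We arrange windows in a binary tree with root $[0,L]$. For a window $[a,b]$, we always write $m:=\lfloor(a+b)/2\rfloor$. It has the children $[a,m]$ and $[m,b]$ if $b-a\ge2$, and it is a leaf otherwise. The tree has at most $\lceil\log L\rceil+1$ layers. By Lemma~\ref{lem:windows}, the weights of all its windows sum to $O(\log\log T)\,c(J)$.

We proceed in two steps. First, we choose snapshots of $V$ on every time scale. Second, we use them to decompose $V$ into one part per window, which can be matched within a budget assigned to that window.

\subsection{Choosing snapshots}

A snapshot at a fixed time might show a short-lived exception. We therefore choose a typical one from the recent past. For $0\le i\le L$, let
\[
\Lambda_i(Z):=\sum_{[a,b]\,:\ i\in\{a,m,b\}}\bigl(2^{-a}K_a(Z)+2^{-i}K_b(Z)\bigr),
\]
summed over windows of the tree. At time $s\in G_i$, we choose $W_i(s)$ among the sets $V(r)$ with $s-2^i<r\le s$ so as to minimize
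\[
\sum_{s-2^i<r\le s}\Lambda_i\bigl(W_i(s)+V(r)\bigr).
\]
We keep $W_i$ constant on each $i$-interval. Note that $W_0=V$ and $W_L=\emptyset$. For the analysis, define
\[
\eta(i,j):=\sum_{s\in G_i}\ \sum_{s-2^i<r\le s}K_j\bigl(W_i(s)+V(r)\bigr),\qquad E(i,j):=\eta(i,j)+\mu(i,j).
\]
The \emph{budget} of a window is
\[
\beta(a,b):=\sum_{i\in\{a,m,b\}}\bigl(2^{-a}E(i,a)+2^{-i}E(i,b)\bigr).
\]

\begin{lemma}\label{lem:budget}
The budgets of all windows sum to at most $9\sum_{[a,b]}\Phi(a,b)$.
\end{lemma}
\begin{proof}
Fix $i$. The $\eta$-terms with first argument $i$ in all budgets add up to $\sum_s\sum_r\Lambda_i(W_i(s)+V(r))$. A minimum is at most the average over all candidates, so this is at most
\[
2^{1-i}\sum_{h=1}^{2^i-1}\sum_{t\in\mathbb Z}\Lambda_i\bigl(V(t)+V(t-h)\bigr).
\]
By~\eqref{eq:shift}, it is thus at most twice the sum of the corresponding $\mu$-terms. For $a\le i\le b$, the definition of $\mu$ gives $\mu(i,a)\le\mu(b,a)$ and $2^{-i}\mu(i,b)\le2^{-a}\mu(a,b)$. Hence the $\mu$-terms of a window sum to at most $3\Phi(a,b)$.
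\end{proof}

Let $S_{ij}:=W_i+W_j$. For a fixed window $[a,b]$, we measure a sequence $S$ by
\[
x(S):=2^{-a}\sum_tK_a(S(t)),\qquad y_j(S):=\sum_{s\in G_j}K_b(S(s))+\sum_tK_b(\Delta S(t)).
\]

\begin{lemma}\label{lem:xy}
For $i<j$ in $\{a,m,b\}$, we have $x(S_{ij})\le\beta(a,b)$ and $y_b(S_{ij})\le y_j(S_{ij})\le5\beta(a,b)$.
\end{lemma}
\begin{proof}
We first show that, for all $i$ and $k$,
\begin{equation}\label{eq:snap}
\sum_tK_k\bigl(W_i(t)+V(t)\bigr)\le E(i,k),\qquad\sum_tK_k\bigl(\Delta W_i(t)\bigr)\le2^{1-i}E(i,k).
\end{equation}
For the first bound, compare both $W_i(t)$ and $V(t)$ with $V(t-2^i+1)$ and use~\eqref{eq:shift}. For the second, note that $\Delta W_i(s)$ is empty unless $0<s\in G_i$. In that case it equals
\[
\bigl(W_i(s)+V(r)\bigr)+\bigl(V(r)+V(r-2^i)\bigr)+\bigl(V(r-2^i)+W_i(s-2^i)\bigr).
\]
Averaging over $s-2^i<r\le s$ and summing over $s$ gives the bound $2^{-i}(2\eta(i,k)+\mu(i,k))$.

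By~\eqref{eq:snap}, we have $x(S_{ij})\le\beta(a,b)$ and $\sum_tK_b(\Delta S_{ij}(t))\le2\beta(a,b)$. For $t$ in the $j$-interval that starts at $s$, we have
\[
S_{ij}(s)=\bigl(W_i(s)+W_i(t)\bigr)+\bigl(W_i(t)+V(t)\bigr)+\bigl(V(t)+W_j(t)\bigr).
\]
The first term is a sum of changes of $W_i$ within this interval. Averaging over $t$ and summing over $s$ yields
\[
\sum_{s\in G_j}K_b(S_{ij}(s))\le2^{1-i}E(i,b)+2^{-j}E(i,b)+2^{-j}E(j,b)\le3\beta(a,b).
\]
Finally, $y_b\le y_j$ because $G_b\subseteq G_j$.
\end{proof}

\subsection{Decomposing the set of patients}

A \emph{block} is a set $Z$ together with an interval $I$. Holding a shortest perfect matching on $Z$ during $I$ costs at most $|Z|+|I|\,\|Z\|$, which we call the cost of the block. A sequence $S$ is \emph{served} by a family of blocks if each $S(t)$ is the sum of the sets of those blocks whose interval contains $t$. Every block must be known when its interval starts. The union of their matchings is then a plan for $S$ that is computed online.

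Almost all of our blocks arise as follows.

\begin{lemma}\label{lem:block}
Let $Z_1+\dots+Z_n=\emptyset$ and $|I|\le2^j$. The block with the set $Z=\sum_\nu U_{j_\nu}(Z_\nu)$ and the interval $I$ costs at most $\sum_\nu\max\{1,2^{j-j_\nu}\}\,K_{j_\nu}(Z_\nu)$.
\end{lemma}
\begin{proof}
We have $|Z|\le\sum_\nu|U_{j_\nu}(Z_\nu)|$. Since $Z=\sum_\nu(Z_\nu+U_{j_\nu}(Z_\nu))$, we also have $\|Z\|\le\sum_\nu\|Z_\nu+U_{j_\nu}(Z_\nu)\|$. The claim follows from the definition of $K_{j_\nu}$.
\end{proof}

For a sequence $S$, we define two further sequences by
\[
X_j[S](t):=U_j(S(t)),\qquad Y^i_j[S](t):=U_j(S(s))+\sum_{r=s+1}^tU_j(\Delta S(r)),
\]
where $s$ is the start of the $i$-interval containing $t$. The first applies $U_j$ to the current set. The second applies it to each change separately and starts afresh every $2^i$ periods. The \emph{core} of a window $[a,b]$ is
\[
C_{ab}:=X_a[S_{ab}]+Y^b_b[S_{ab}].
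\]
Intuitively, the core keeps the changes that happen on time scales from $2^a$ to $2^b$ and that span distances from $2^{-b}$ to $2^{-a}$. We have the identity
\begin{equation}\label{eq:telescope}
V=(V+C_{0L})+\sum_{[a,b]\text{ not a leaf}}(C_{ab}+C_{am}+C_{mb})+\sum_{[a,b]\text{ a leaf}}C_{ab},
\end{equation}
because every core occurs twice on the right. It remains to serve the three kinds of terms.

\begin{lemma}\label{lem:inner}
If $[a,b]$ is not a leaf, then $C_{ab}+C_{am}+C_{mb}$ can be served at cost $40\beta(a,b)$.
\end{lemma}
\begin{proof}
The sequence is the sum of the five sequences below. We bound their costs by Lemmas~\ref{lem:block} and~\ref{lem:xy} and by~\eqref{eq:K}, using $S_{ab}+S_{am}+S_{mb}=\emptyset$. Write $\beta:=\beta(a,b)$.
\begin{enumerate}[i)]
\item $X_a[S_{ab}]+X_a[S_{am}]+X_a[S_{mb}]$ is constant on $a$-intervals. One block for each of them costs $x(S_{ab})+x(S_{am})+x(S_{mb})\le3\beta$ in total.

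\item $X_a[S_{mb}]+X_m[S_{mb}]$ is constant on $m$-intervals. The block for the interval starting at $s$ costs at most $2\cdot2^{m-a}K_a(S_{mb}(s))$. The total is at most $2x(S_{mb})\le2\beta$.

\item $Y^b_b[S_{ab}]+Y^b_b[S_{am}]+Y^b_b[S_{mb}]$ gains three terms $U_b(\cdot)$ in every period, and their arguments sum to $\emptyset$. They form a block that lasts until the end of the $b$-interval. The total cost is at most $y_b(S_{ab})+y_b(S_{am})+y_b(S_{mb})\le15\beta$.

\item $Y^b_b[S]+Y^m_b[S]$ with $S=S_{am}$ is empty at all times in $G_b$ and does not change at times outside $G_m$. At $s\in G_m\setminus G_b$, it changes by
\[
U_b(S(s))+U_b(S(s-2^m))+\sum_{r=s-2^m+1}^sU_b(\Delta S(r)).
\]
The arguments sum to $\emptyset$, and we hold this set as a block until the end of the $b$-interval. The total cost is at most $2y_m(S)\le10\beta$.

\item $Y^m_b[S]+Y^m_m[S]$ with $S=S_{am}$ gains the set $U_b(Z)+U_m(Z)$ in period $t$. Here $Z=S(t)$ for $t\in G_m$, and $Z=\Delta S(t)$ otherwise. Holding this set until the end of the $m$-interval costs at most $2K_b(Z)$. The total is at most $2y_m(S)\le10\beta$.\qedhere
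\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:ends}
If $[a,b]$ is a leaf, then $C_{ab}$ can be served at cost $20\beta(a,b)$. The sequence $V+C_{0L}$ can be served at cost $8c(J)$.
\end{lemma}
\begin{proof}
Let $b=a+1$ and $S=S_{ab}$. Consider a $b$-interval whose halves start at $s$ and $s'$. On these halves, $C_{ab}$ equals
\[
U_a(S(s))+U_b(S(s))\qquad\text{and}\qquad U_a(S(s'))+U_b(S(s))+U_b(\Delta S(s')),
\]
respectively. In both cases the arguments sum to $\emptyset$. As $K_a(S(s'))\le K_b(S(s))+K_b(\Delta S(s'))$, the two blocks cost at most $4K_b(S(s))+2K_b(\Delta S(s'))$ together. The total is at most $4y_b(S)\le20\beta(a,b)$.

For the root, we have $S_{0L}=V$ and $V(0)=\emptyset$, so
\[
V(t)+C_{0L}(t)=U_0(V(t))+\sum_{r=1}^t\bigl(\Delta V(r)+U_L(\Delta V(r))\bigr).
\]
Holding $U_0(V(t))$ for one period costs at most $K_0(V(t))+\|V(t)\|\le2\ell(J_t)$. Holding the $r$th summand until the end costs at most $|\Delta V(r)|+K_L(\Delta V(r))\le2|\Delta V(r)|$. Each run of $J$ adds at most $4$ to $\sum_r|\Delta V(r)|$.
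\end{proof}

\begin{theorem}\label{thm:full}
There is a deterministic polynomial-time online algorithm that computes perfect matchings $M_t$ on $V(t)$ such that $c(M)=O(\log\log T)\,c(J)$ for every plan $J$ with $\partial J_t=V(t)$.
\end{theorem}
\begin{proof}
We serve all terms of~\eqref{eq:telescope} and apply Lemma~\ref{lem:shortcut} to the union of the matchings of all blocks. By Lemmas~\ref{lem:inner}, \ref{lem:ends} and~\ref{lem:budget}, the blocks cost at most $8c(J)+360\sum_{[a,b]}\Phi(a,b)$. By Lemma~\ref{lem:windows}, each layer of the tree contributes at most $56c(J)$ to this sum of weights. All snapshots and blocks are determined by the past, and computing them takes polynomially many matching computations.
\end{proof}

\section{Integrating free beds into dynamic PRA}\label{sec:free}

If the ward is not full, we must also decide who stays alone. An optimal solution can use free beds to postpone or avoid new pairs. In this section, we show that the same benefit can be obtained online, up to a constant factor, by passing changes to the algorithm of Theorem~\ref{thm:full} in batches.

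For $s\le t$, let $u(s,t)$ be the number of arrivals and discharges between periods $s$ and $t$. Both $|\Pat(s)+\Pat(t)|$ and $|k_s-k_t|$ are at most $u(s,t)$. We call a shortest matching with $k_t$ edges in $\Pat(t)$ \emph{optimal for period $t$}. Such matchings may change completely over time, but the set of patients they cover need not.

\begin{lemma}\label{lem:exchange}
Let $N$ be optimal for period $s$, and let $t>s$. In polynomial time, we can find a matching $N'$ that is optimal for period $t$ and satisfies $|\partial N+\partial N'|\le6u(s,t)$.
\end{lemma}
\begin{proof}
Start with any optimal $N'$. The set $\partial N+\partial N'$ consists of the ends of the paths in $N+N'$. Call a path \emph{inner} if all its vertices lie in $\Pat(s)\cap\Pat(t)$. Its \emph{surplus} is its number of $N'$-edges minus its number of $N$-edges.

Suppose there is an inner path with surplus $0$, or two inner paths with surpluses $1$ and $-1$. Exchanging the edges along them gives matchings in $\Pat(s)$ and $\Pat(t)$ of the same sizes and the same combined length as before. Both are therefore optimal. We keep $N$ and replace $N'$, which shrinks $N+N'$.

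Eventually, all inner paths have the same nonzero surplus. Every other path has an end in $\Pat(s)+\Pat(t)$, so there are at most $u(s,t)$ of them. All surpluses sum to $k_t-k_s$. Hence there are at most $2u(s,t)$ inner paths.
\end{proof}

The algorithm divides time into \emph{phases} $1,\dots,n$, starting in periods $1=s_1<\dots<s_n$. In phase $i$, it works as follows.
\begin{enumerate}
\item It computes a matching $N_i$ that is optimal for period $s_i$, using Lemma~\ref{lem:exchange} with $N=N_{i-1}$ if $i>1$. Let $V_i:=\partial N_i$, and let $A_i:=\Pat(s_i)\setminus V_i$ be the patients left alone. Let $g_i(q)$ be the minimum length of a matching with $q$ edges in $A_i$, or $\infty$ if there is none.
\item For $t\ge s_i$, let $q_i(t)$ be the smallest number in $\{0,1,2,4,8,\dots\}$ that is at least $u(s_i,t)$. The next phase starts in the first period $t$ that violates
\begin{equation}\label{eq:phase}
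\sum_{r=s_i}^tg_i(q_i(r))\le q_i(t).
\end{equation}
\item In each period $t$ of the phase, it passes $V(t):=V_i$ to the algorithm of Theorem~\ref{thm:full} and receives a matching $\widetilde M_t$. It adds a shortest matching with $q_i(t)$ edges in $A_i$, the \emph{reserve}, which is recomputed only when $q_i(t)$ changes. Removing all edges with a discharged end gives $M_t$.
\end{enumerate}
Let $\tau_i$ be the number of periods in phase $i$. Put $u_i:=u(s_i,s_{i+1})$ for $i<n$ and $u_n:=u(s_n,T)$, so that $\sum_iu_i\le2P$.

Every discharge removes at most one edge, and every arrival raises $k_t$ by at most one. As $q_i(t)\ge u(s_i,t)$, the result $M$ is a pairing plan. In phase $i$, the reserves have total length at most $2u_i$ by~\eqref{eq:phase}, and they need at most $4u_i$ insertions. Discharged patients do not return, so removing their edges causes no insertions. Therefore,
\begin{equation}\label{eq:reserve}
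c(M)\le c(\widetilde M)+12P.
\end{equation}

It remains to show that the sequence $V$ has a cheap plan. Fix a pairing plan $M^*$. The rule~\eqref{eq:phase} has two consequences: $N_i$ remains good throughout its phase, and when the phase ends, few patients in $A_i$ fit together well.

\begin{lemma}\label{lem:phase}
We have $\sum_i\tau_i\,\ell(N_i)\le c(M^*)+4P$. For $i<n$, every matching $Q$ in $A_i$ satisfies $|Q|\le2u_i+\tau_i\,\ell(Q)$.
\end{lemma}
\begin{proof}
Let $f(j)$ be the minimum length of a matching with $j$ edges in $\Pat(s_i)$, and $f(j):=0$ for $j\le0$. This function is convex. Indeed, exchanging a path of surplus $1$ turns two matchings of sizes $j-1$ and $j+1$ into two of size $j$.

Let $t$ lie in phase $i$, and put $k=k_{s_i}$ and $q=q_i(t)$. At least $k-q$ edges of $M^*_t$ lie in $\Pat(s_i)$, so $f(k-q)\le\ell(M^*_t)$. Adding the reserve to $N_i$ shows $f(k+q)\le f(k)+g_i(q)<\infty$. Now $2f(k)\le f(k-q)+f(k+q)$ implies $\ell(N_i)\le\ell(M^*_t)+g_i(q)$. Summing over $t$ and using~\eqref{eq:phase} gives the first claim.

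For the second, let $q=q_i(s_{i+1})\le2u_i$. Condition~\eqref{eq:phase} fails in period $s_{i+1}$, and its first summand is $0$. Hence $q\ge1$ and $\tau_i\,g_i(q)>q$. If $|Q|>q$, the $q$ shortest edges of $Q$ have average length above $1/\tau_i$. So do all edges of $Q$, and thus $|Q|\le\tau_i\,\ell(Q)$.
\end{proof}

\begin{lemma}\label{lem:reference}
There is a plan $J$ with $\partial J_t=V(t)$ and $c(J)=O(c(M^*)+P)$.
\end{lemma}
\begin{proof}
Let $B_i$ be a shortest among the matchings $M^*_t$ of phase $i$. Put $Z_i:=V_i+\partial B_i$, and let $\Pi_i$ be a shortest perfect matching on $Z_i$. Then $\ell(\Pi_i)\le\ell(N_i)+\ell(B_i)$. During phase $i$, let $J_t$ be the multiset union of $B_i$ and $\Pi_i$, so that $\partial J_t=V_i$. With $\gamma_i:=|Z_i+Z_{i+1}|$, Lemmas~\ref{lem:phase} and~\ref{lem:exchange} give
\begin{equation}\label{eq:sums}
\begin{aligned}
\sum_i\tau_i\,\ell(B_i)&\le c(M^*), & \sum_i\tau_i\,\ell(\Pi_i)&\le2c(M^*)+4P,\\
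\sum_i|B_i+B_{i+1}|&\le2c(M^*), & \sum_i\gamma_i&\le4c(M^*)+12P.
\end{aligned}
\end{equation}
The first and the last phase each need at most $P$ insertions. It remains to bound $|\Pi_{i+1}\setminus\Pi_i|$ for $i+1<n$.

Name the two phases $j$ and $j'$ so that $\tau_j\le\tau_{j'}$, and let $\sigma:=|Z_j\cap A_j|$. A patient in $\partial B_j\setminus V_j$ lies in $A_j$ or arrived after period $s_j$, so there are at most $\sigma+u_j$ of them. Moreover, $|V_j|\le|\partial B_j|+2u_j$, so $|V_j\setminus\partial B_j|\le\sigma+3u_j$. Hence $|\Pi_j|=|Z_j|/2\le\sigma+2u_j$.

Let $x:=|\Pi_j\cap\Pi_{j'}|$ and $y:=|\Pi_j\setminus\Pi_{j'}|$. The multiset union of $\Pi_j$ and $\Pi_{j'}$ consists of $x$ double edges, at most $y/2$ longer cycles, and $\gamma_i/2$ paths. Along each component, we match consecutive vertices of $Z_j\cap A_j$ and leave at most one over. This gives a matching $Q$ in $A_j$ with $\ell(Q)\le\ell(\Pi_j)+\ell(\Pi_{j'})$ and
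\[
x+y=|\Pi_j|\le\sigma+2u_j\le2|Q|+x+y/2+\gamma_i/2+2u_j.
\]
By Lemma~\ref{lem:phase} and $\tau_j\le\tau_{j'}$, it follows that
\[
y\le4|Q|+\gamma_i+4u_j\le12u_j+\gamma_i+4\tau_j\,\ell(\Pi_j)+4\tau_{j'}\,\ell(\Pi_{j'}).
\]
Finally, $|\Pi_{j'}\setminus\Pi_j|\le y+\gamma_i/2$. Summing over $i$ and applying~\eqref{eq:sums} completes the proof.
\end{proof}

We can now combine all parts.

\begin{theorem}\label{thm:main}
For PRA with single and double rooms, a metric score, and any $\lambda>0$, there is a deterministic polynomial-time online algorithm that computes a feasible assignment $z$ with
\[
F(z)=O(\log\log D)\cdot\OPT.
\]
\end{theorem}
\begin{proof}
Let $M^*$ be the pairing plan of an optimal assignment, so that $c(M^*)\le\OPT$ and $P\le\OPT$. Lemma~\ref{lem:reference}, Theorem~\ref{thm:full} and~\eqref{eq:reserve} give $c(M)=O(\log\log T)\,\OPT$. Lemma~\ref{lem:rooms} turns $M$ into an assignment with the same asymptotic bound.

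To replace $T$ by $D$, we restart the algorithm every $D$ periods and treat the patients present as new arrivals. Each stay meets at most two of the resulting instances. Restricting an optimal assignment to them shows that their optima sum to at most $2\,\OPT$. The restarts cause at most one additional transfer per patient.
\end{proof}

The theorem also bounds the two objectives separately. Suppose that some assignment has total score at most $W>0$ and at most $X$ transfers. With $\lambda=W/(X+P)$, the algorithm achieves a score of $O(W\log\log D)$ with $O((X+P)\log\log D)$ transfers.

\section{Conclusion}\label{sec:conclusion}

We showed that roommate compatibility and transfers can be balanced online within a factor $O(\log\log D)$ of the best assignment in hindsight, for every metric score and every ward with single and double rooms. The bound $\wmin$ alone cannot certify such a factor, and general scores do not allow it. For modelling, this is an argument in favour of scores that satisfy the triangle inequality. The absolute age difference does, whereas the bounded age difference and the pre/post-surgery score of~\cite{BBE25} do not.

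The constants in our analysis are large, and we do not propose the algorithm as a replacement for integer programming on wards of ordinary size. We also did not determine the exact online ratio, which lies between the inverse-Ackermann type bound of Theorem~\ref{thm:lower} and $O(\log\log D)$. Further open questions are whether a constant factor is possible offline in polynomial time, and whether the result extends to larger rooms and to optional single-room requests.

\end{document}
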